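\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ol}{\overline}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Sharp Inventory-Cost Thresholds for\\ Liquidity Provision with Adverse Selection}
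\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Herdegen, Muhle-Karbe and Stebegg, identical dealers compete in convex price schedules for the order of a client with a private signal and a private inventory. We determine exactly how large the ratio $\rho$ of the dealers' to the client's inventory costs must be for a symmetric pure-strategy Nash equilibrium to exist for all independent, log-concave signals and inventories with full support that satisfy a necessary tail condition. If the client is long and short with probability at least $q$ each, the threshold is the positive solution of $\rho-1/\rho=\log(1/q)$. For inventories with mean zero it is the golden ratio, and for inventories that are symmetric about zero it is one. For any ratio below one of these thresholds, a single pair of distributions rules out such an equilibrium for every number of competing dealers.
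\end{abstract}

\section{Introduction}

A dealer who posts prices for trades of different sizes has two reasons to charge more per share for a large order. The order may reveal that the client knows something about the asset, and it leaves the dealer with a position that is costly to hold. When both effects are weak, dealers may prefer to give discounts for size, and competition in convex price schedules can break down. \citet{back.baruch.13} made this point for risk-neutral dealers who compete as in \citet*{biais.al.00}: with too little adverse selection, the schedule that solves the first-order conditions need not be a best response to itself.

\citet*{hms.23} add quadratic inventory costs $\gamma_d$ for the dealers. Their client has inventory costs $\gamma_c$, a signal $S$ about the payoff and an initial position $M$, where $S$ and $M$ are independent with positive log-concave densities. They prove that a unique symmetric equilibrium exists under a tail condition and an inequality in which the cost ratio
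$$\rho=\gamma_d/\gamma_c$$
is added to a measure of adverse selection. Inventory costs can therefore replace some of the adverse selection that is otherwise required.

This paper determines how far this substitution can be pushed. We ask for the smallest cost ratio that guarantees a symmetric equilibrium \emph{whatever} the log-concave distribution of the signal, subject only to a tail condition that is necessary for existence. The answer depends on how one-sided the client's hedging needs are, but not on the number $K\geq 2$ of dealers:
\begin{center}
\begin{tabular}{ll}
\toprule
Class of log-concave inventories & Smallest sufficient ratio $\gamma_d/\gamma_c$\\
\midrule
$\PP[M>0]\geq q$ and $\PP[M<0]\geq q$ & the positive solution of $\rho-1/\rho=\log(1/q)$\\
mean zero & $(1+\sqrt5)/2\approx1.618$\\
median zero (the case $q=1/2$) & $\approx 1.405$\\
mode zero, or symmetric about zero & $1$\\
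\bottomrule
\end{tabular}
\end{center}
At or above each threshold there is a unique symmetric equilibrium (Theorem~\ref{thm:ex}). For each value below it, we construct smooth distributions in the class for which there is no symmetric equilibrium at this or any smaller cost ratio, for any number of dealers (Theorem~\ref{thm:nonex}). These distributions satisfy the log-concavity and tail assumptions of \citet{hms.23}. In particular, no finite ratio works for all log-concave primitives.

The existence half does not follow from the criterion of \citet{hms.23}. To cover all primitives with a given $q$ and all $K$, that criterion needs $\rho\geq 1/q$ at least (Proposition~\ref{prop:compare}), whereas the true threshold grows like $\log(1/q)$. For $q=0.01$, this is $100$ against $4.82$.

The counterexamples work differently from those of \citet{back.baruch.13}, because adverse selection contributes to the failure. Beyond some size, only information moves the client's valuation. The dealers then supply almost no further shares at any price, so each of them is nearly a monopolist for the last shares she does sell. The marginal buyers of these shares are hedgers, to whom a monopolist would like to give a discount. Accordingly, for the symmetric inventories in our examples and any positive cost ratio, existence is restored if the signal is replaced by a sufficiently weak Gaussian one (Remark~\ref{rem:weak}).

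Other sufficient conditions for risk-neutral dealers are given by \citet{biais.al.13}. For discrete types, \citet*{attar.al.19} show that pure-strategy equilibria in convex schedules exist only in exceptional cases. Without adverse selection, related second-order conditions arise in pay-as-bid auctions \citep{holmberg.09,anderson.al.13}. Like the results of \citet{hms.23}, ours concern symmetric equilibria in pure strategies. We make no claims about asymmetric or mixed ones.

On the mathematical side, we start from the share-by-share verification used by \citet{back.baruch.13} and \citet{hms.23}. The additional observation is that a cross derivative only needs to be controlled at a dealer's stationary points. There, her markup is bounded both by the inverse hazard rate of the client's type and by the client's expected hedging motive. Exploiting the second bound requires a sharp inequality for a log-concave random variable conditioned on its sum with another one (Proposition~\ref{prop:key}), which is the main technical step. Its equality cases, two exponential distributions pointing in opposite directions, lead to the counterexamples.

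Section~\ref{s:client} recalls the client's problem. Section~\ref{s:dealers} describes the candidate equilibrium and then states the existence and nonexistence results. The proofs are in Appendix~\ref{app:proofs}, and the inequalities for log-concave distributions are in Appendix~\ref{app:lc}. References to numbered statements of \citet{hms.23} follow the arXiv version.

\section{The Client's Problem}\label{s:client}

This section summarizes what we use from \citet{hms.23}. A risky asset pays $V=S+\varepsilon$. The client observes the signal $S$ and her inventory $M$. The variables $S,M,\varepsilon$ are independent, and $\varepsilon$ has mean zero.

Each of $K\geq2$ dealers quotes an \emph{admissible} price schedule. By Lemma~2.5 of \citet{hms.23}, this is a strictly convex function $P_k:\RR\to\RR$ with $P_k(0)=0$ that is twice continuously differentiable on $\RR\setminus\{0\}$. The client has inventory costs $\gamma_c>0$ and chooses her purchases $n_1,\ldots,n_K$ to maximize
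\begin{equation}\label{eq:client}
Y\sum_{k=1}^K n_k-\sum_{k=1}^K P_k(n_k)-\frac{\gamma_c}{2}\bigg(\sum_{k=1}^K n_k\bigg)^2,\qquad\text{where } Y:=S+L,\quad L:=-\gamma_cM.
\end{equation}
We call $Y$ her \emph{type} and $L$ her \emph{hedging motive}.

Let $x_k$ be the inverse of the marginal price $P_k'$. It is defined on $(P_k'(-\infty),P_k'(\infty))$ and equals zero on $[P_k'(0-),P_k'(0+)]$. The schedules are \emph{compatible} if these $K$ domains have a common point. In this case, Theorem~2.8 of \citet{hms.23} and its proof show that type $y$ has the unique optimal trades
\begin{equation}\label{eq:response}
n_k(y)=x_k(z(y)),\qquad\text{where $z(y)$ is the unique solution of}\quad z+\gamma_c\sum_{k=1}^K x_k(z)=y.
\end{equation}

\begin{assumption}\label{ass:lc}
The signal $S$ and the inventory $M$ have positive log-concave densities on $\RR$.
\end{assumption}

Write $f$, $F$ and $\ol F=1-F$ for the density, distribution function and survival function of $Y$, and set
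$$
h:=\ol F/f,\qquad g(y):=E[S\,|\,Y=y],\qquad \ell(y):=E[L\,|\,Y=y]=y-g(y).
$$
Under Assumption~\ref{ass:lc}, the functions $f,F,\ol F$ are log-concave, $f$ has exponentially bounded tails, and $f,g,h,\ell$ are continuously differentiable with
\begin{equation}\label{eq:basic}
0<g'<1,\qquad -h'=1+h\frac{f'}{f}\geq0,\qquad \frac{f'}{f}\leq\frac fF.
\end{equation}
See Propositions~3.1, D.1 and D.2 of \citet{hms.23}. The first property sharpens a theorem of \citet{efron.65}, and the other two restate the log-concavity of $\ol F$ and $F$.

\section{The Dealers' Problem}\label{s:dealers}

If dealer 1 quotes $P_1$ and all others quote $P$, then her expected profit net of inventory costs $\gamma_d\geq0$ is
\begin{equation}\label{eq:dealer}
J^P(P_1):=E\Big[P_1(n_1(Y))-g(Y)n_1(Y)-\frac{\gamma_d}{2}n_1(Y)^2\Big].
\end{equation}

\begin{definition}
An admissible schedule $P$ is a \emph{symmetric equilibrium} if $J^P(P_1)\leq J^P(P)$ for every admissible $P_1$ that is compatible with $P$.
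\end{definition}

Two conventions shorten the formulas. First, replacing $n$ by $\gamma_cn$ and $P$ by $\gamma_cP(\cdot/\gamma_c)$ gives an equivalent game with the same $S$ and $L$ and with inventory costs $1$ and $\rho:=\gamma_d/\gamma_c$. We therefore assume that $\gamma_c=1$ and $\gamma_d=\rho$. Second, replacing $(S,M)$ by $(-S,-M)$ and $P$ by $P(-\,\cdot)$ exchanges purchases and sales. We call the result the \emph{mirror image} of the model, and state formulas for the client's purchases only.

\subsection{The Candidate Equilibrium}

As in \citet{biais.al.00}, we use the client's type as the independent variable. The unknown is the \emph{markup} $m(y)$, that is, the marginal price paid by type $y$ less the dealers' marginal cost of serving her. The first lemma is a version of Theorem~3.8 of \citet{hms.23} in these coordinates, where it needs no tail condition.

\begin{lemma}\label{lem:ode}
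Suppose Assumption~\ref{ass:lc} holds. For all $K\geq2$ and $\rho\geq0$, the ODE
\begin{equation}\label{eq:ode}
m'=\ell'-(K+\rho)\,\phi(m/h),\qquad\text{where}\quad \phi(u):=\frac{1-u}{K-u},
\end{equation}
has a solution $m_*$ on $\RR$ with $0<m_*<h$. Every solution with $0\leq m\leq h$ on a half-line $(y_0,\infty)$ coincides with $m_*$ there.
\end{lemma}

Define
\begin{equation}\label{eq:uN}
u_*:=\frac{m_*}{h}\in(0,1),\qquad N:=\frac{\ell-m_*}{K+\rho},\qquad\text{so that}\quad N'=\phi(u_*)\in(0,1/K).
\end{equation}
A monopolist charges the markup $h$, so $u_*$ measures the dealers' local market power. Where $N$ is positive, it is the candidate for the quantity bought from each dealer.

\begin{lemma}\label{lem:nec}
Suppose Assumption~\ref{ass:lc} holds and $P$ is a symmetric equilibrium. Then:
\begin{enumerate}
\item[(a)] $P'(n)=N^{-1}(n)-Kn$ for all $n>0$, and $\ell(y)\to\infty$ as $y\to\infty$;
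\item[(b)] $-u_*h'-g'\leq\rho$ on $\{N>0\}$.
\end{enumerate}
\end{lemma}

Part (a) is the first-order condition from Lemma~3.6 of \citet{hms.23}, and part (b) is the second-order condition. By (a) and its mirror image, there is at most one symmetric equilibrium, and there is none unless the following holds.

\begin{assumption}\label{ass:tail}
$\lim_{y\to\pm\infty}\ell(y)=\pm\infty$.
\end{assumption}

This is implied by the condition $\limsup_{y\to\pm\infty}g'(y)<1$ in Assumption~3.7 of \citet{hms.23}. For a converse of Lemma~\ref{lem:nec}, the second-order condition is imposed at every point where a deviating dealer could be stationary.

\begin{lemma}\label{lem:suff}
Suppose Assumptions~\ref{ass:lc} and~\ref{ass:tail} hold and $\rho>0$. Suppose that, both in the model and in its mirror image,
\begin{equation}\label{eq:sc}
-uh'(y)-g'(y)<\rho\qquad\text{for all $y\in\RR$ and $u\in u_*(\RR)$ with $uh(y)<\ell(y)$.}
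\end{equation}
Then a symmetric equilibrium exists.
\end{lemma}

\subsection{Existence Above the Threshold}

For $\kappa\geq0$, let
$$
R(\kappa):=\frac{\kappa+\sqrt{\kappa^2+4}}{2}
$$
be the positive solution of $R-1/R=\kappa$. The conditions in our first main result involve neither the signal, nor the number of dealers, nor the solution of an ODE.

\begin{theorem}\label{thm:ex}
Suppose Assumptions~\ref{ass:lc} and~\ref{ass:tail} hold, as well as one of the following:
\begin{enumerate}
\item[(a)] $\PP[M>0]\geq q$ and $\PP[M<0]\geq q$ for some $q\in(0,1/2]$, and $\rho\geq R(\log(1/q))$;
\item[(b)] $E[M]=0$ and $\rho\geq R(1)=(1+\sqrt5)/2$;
\item[(c)] the density of $M$ attains its maximum at zero, and $\rho\geq R(0)=1$.
\end{enumerate}
Then there is a unique symmetric equilibrium for every $K\geq2$.
\end{theorem}

\begin{remark}
Every inventory distribution in Assumption~\ref{ass:lc} is covered by (a) for some $q$. Part (b) can be deduced from (a), because a log-concave distribution has mass at least $1/e$ on each side of its mean \citep{grunbaum.60,lovasz.vempala.07}. We give a short direct proof instead. Part (c) covers all inventories that are symmetric about zero. If the signal is symmetric too and $\limsup_{y\to\pm\infty}g'(y)<1$, then (c) already follows from Theorem~3.11 of \citet{hms.23}.
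\end{remark}

\subsection{Nonexistence Below the Threshold}

Our second main result shows that none of these constants can be lowered, for any number of dealers.

\begin{theorem}\label{thm:nonex}
Consider one of the following requirements on the inventory, together with a number $\bar\rho\geq0$:
\begin{enumerate}
\item[(a)] $\PP[M>0]=q$ for a given $q\in(0,1/2]$, and $\bar\rho<R(\log(1/q))$;
\item[(b)] $E[M]=0$, and $\bar\rho<(1+\sqrt5)/2$;
\item[(c)] $M$ is symmetric about zero, and $\bar\rho<1$.
\end{enumerate}
Then there are $S$ and $M$ with smooth densities that satisfy this requirement, Assumption~\ref{ass:lc} and $\sup_{\RR} g'<1$, such that no symmetric equilibrium exists for any $K\geq2$ and any $\rho\in[0,\bar\rho]$.
\end{theorem}

The uniformity in $K$ and $\rho$ comes from the following test, which only uses the values of $g$ and $h$ at three points. It involves the increasing function
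$$\chi:=\ell-h.$$
Where $\chi$ is positive, it is proportional to the quantity that a monopolist would sell \citep[Lemma~3.4]{hms.23}. If this quantity is almost constant over a long range of types, then competing dealers have almost full market power at the start of that range.

\begin{lemma}\label{lem:test}
Suppose Assumption~\ref{ass:lc} holds. Let $y_0<y_1<y_2$ with $\chi(y_0)>0$, and set
$$
\Omega:=\chi(y_2)-\chi(y_0),\qquad \delta:=\frac{\Omega}{h(y_1)}+\frac{h(y_2)+\Omega}{y_2-y_1}.
$$
Then $u_*\geq1-\delta$ on $[y_0,y_1]$ for all $K\geq2$ and $\rho\geq0$. If a symmetric equilibrium exists, then
\begin{equation}\label{eq:test}
\rho\geq\Lambda:=\frac{(1-\delta)\big(h(y_0)-h(y_1)\big)-\big(g(y_1)-g(y_0)\big)}{y_1-y_0}.
\end{equation}
\end{lemma}

The distributions in Theorem~\ref{thm:nonex} are smoothed versions of the next two examples. In both, $X_1$ and $X_2$ denote independent standard exponential variables.

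\begin{example}\label{ex:exp}
Let $L=\kappa-X_1$ and $S=aX_2$ with $\kappa,a>0$. Then $\PP[M>0]=e^{-\kappa}$, and $E[M]=0$ if $\kappa=1$. The density of $Y$ is $e^{y-\kappa}/(1+a)$ for $y\leq\kappa$ and $e^{-(y-\kappa)/a}/(1+a)$ for $y\geq\kappa$. Given $Y=y$, the variable $\min\{y,\kappa\}-L$ is exponential with mean $a/(1+a)$. Hence
$$
\ell(y)=\min\{y,\kappa\}-\frac{a}{1+a},\qquad h(y)=(1+a)e^{(\kappa-y)^+}-1.
$$
Thus $g'=0$ below $\kappa$ and $g'=1$ above $\kappa$. Moreover,
$$
-h'(\kappa-)-g'(\kappa-)=1+a,\qquad \chi=\kappa-\Big((1+a)-\frac1{1+a}\Big)\quad\text{on }[\kappa,\infty).
$$
The first quantity is the cost ratio that the second-order condition requires at type $\kappa$ under full market power. The second is positive, so that even a monopolist serves this type, exactly if $1+a<R(\kappa)$. This is the origin of the threshold.
\end{example}

\begin{example}\label{ex:unif}
Let $L$ be uniform on $[-1,1]$ and $S=aX_2$ with $0<a<1/2$. For $y\in(-1,1]$ and $r:=(y+1)/a$, we have
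$$
f(y)=\frac{1-e^{-r}}2,\qquad g(y)=a\Big(1-\frac{r}{e^r-1}\Big).
$$
On $[1,\infty)$, the density $f$ is a multiple of $e^{-y/a}$, and the conditional law of $L$ does not depend on $y$. So $h=a$ there, and $\chi$ equals the constant $1-g(1)-a\geq1-2a>0$. Since $f'(1-)\geq0$,
$$
-h'(1-)-g'(1-)\geq 1-\frac{(2/a-1)e^{2/a}+1}{(e^{2/a}-1)^2},
$$
which tends to $1$ as $a\downarrow0$.
\end{example}

The signal is skewed in both examples. We do not determine the thresholds for the smaller classes in which the signal must be symmetric.

\subsection{The Role of Adverse Selection}

In our notation, the sufficient condition in Assumption~3.10 of \citet{hms.23} is
\begin{equation}\label{eq:hms}
-h'-g'\leq\rho\quad\text{on }\{N\geq0\},
\end{equation}
together with its mirror image.\footnote{In the arXiv version, their inequality (3.10) is printed without the minus sign in front of $\ol F/f$. We use the sign that appears in their (3.6) and that their proof requires.} This is Lemma~\ref{lem:nec}(b) with $u_*$ replaced by one. In the worst case, that replacement changes the required cost ratio from $R(\kappa)\leq1+\kappa$ to at least $e^\kappa$.

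\begin{proposition}\label{prop:compare}
Let $q\in(0,1/2]$ and $0<\rho<1/q$. There are $S$ and $M$ satisfying Assumption~\ref{ass:lc}, $\sup_\RR g'<1$ and $\PP[M>0]=q$ for which \eqref{eq:hms} fails for all sufficiently large $K$. If $0<\rho<e$, the same holds with $E[M]=0$ in place of $\PP[M>0]=q$.
\end{proposition}

Condition \eqref{eq:hms} is a lower bound on the adverse selection $g'$. However, adverse selection at large types also raises the market power $u_*$ at smaller ones. For this reason, an \emph{upper} bound on $g'$ can be sufficient as well.

\begin{proposition}\label{prop:weak}
Suppose Assumption~\ref{ass:lc} holds, the density of $M$ attains its maximum at zero, and $\rho\in(0,1)$. If $g'<\rho^2/(2-\rho)$ on $\RR$, then there is a unique symmetric equilibrium for every $K\geq2$.
\end{proposition}

\begin{remark}\label{rem:weak}
Take the inventory constructed for Theorem~\ref{thm:nonex}(c) and any $\rho\in(0,\bar\rho]$. The second derivative of its log-density is bounded below. By Lemma~\ref{lem:cov}(b), Proposition~\ref{prop:weak} therefore applies to every Gaussian signal with sufficiently small variance. With the same inventories and costs, a symmetric equilibrium thus exists for every $K$ if the client has this almost uninformative signal, and for no $K$ if she has the signal from Theorem~\ref{thm:nonex}(c).
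\end{remark}

\appendix

\section{Proofs for Section~\ref{s:dealers}}\label{app:proofs}

\subsection{The Payoff of a Single Dealer}

We first write \eqref{eq:dealer} as an integral over individual shares, following \citet{back.baruch.13} and \citet{hms.23}. Let dealers $2,\ldots,K$ quote an admissible $P$, with marginal price $p:=P'$ and inverse $x$. Let $P_1$ be admissible, and suppose that $p_1:=P_1'$ takes its values in the domain of $x$. For $z$ in this domain, define
$$
\theta(n,z):=z+n+(K-1)x(z)
$$
and
$$
\pi(n,z):=\begin{cases}\phantom{-}\int_{\theta(n,z)}^\infty\big(z-\rho n-g(y)\big)f(y)\dd y,& n>0,\\[1ex]
-\int_{-\infty}^{\theta(n,z)}\big(z-\rho n-g(y)\big)f(y)\dd y,& n<0.\end{cases}
$$
For $n>0$, \eqref{eq:response} shows that $n_1(y)>n$ if and only if $y>\theta(n,p_1(n))$. For $n<0$, likewise $n_1(y)<n$ if and only if $y<\theta(n,p_1(n))$. Therefore
\begin{equation}\label{eq:payoff}
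J^P(P_1)=E\bigg[\int_0^{n_1(Y)}\big(p_1(n)-\rho n-g(Y)\big)\dd n\bigg]=\int_\RR\pi(n,p_1(n))\dd n.
\end{equation}
To justify Fubini's theorem here, note that $z(y),n_1(y),\ldots,n_K(y)$ are nondecreasing in $y$ and sum to $y$. Hence they are Lipschitz, as is $g$. For $n$ between $0$ and $n_1(y)$, we have $|p_1(n)|\leq|z(y)|+|p_1(0-)|+|p_1(0+)|$. The inner integral of the absolute value is thus at most a constant times $1+Y^2$. In particular, the payoff is finite.

Now let $n>0$, and let $x$ be continuously differentiable near $z$. Set $v(z):=1/(1+(K-1)x'(z))\in(0,1]$. With $\theta=\theta(n,z)$, differentiation gives
\begin{align}
\partial_z\pi(n,z)&=\frac{f(\theta)}{v(z)}D(n,z),\qquad\text{where}\quad D(n,z):=v(z)h(\theta)-\big(z-\rho n-g(\theta)\big),\label{eq:D}\\
\partial_nD(n,z)&=v(z)h'(\theta)+g'(\theta)+\rho.\label{eq:Dn}
\end{align}

\subsection{Proofs of Lemmas~\ref{lem:ode}, \ref{lem:nec} and \ref{lem:suff}}

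\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Like \citet{hms.23}, we use barriers for existence and a Gr\"onwall estimate for uniqueness. On $\{m<Kh\}$, the right-hand side of \eqref{eq:ode} is continuous, and locally Lipschitz in $m$. By \eqref{eq:basic}, every solution satisfies
$$
m'=-g'-\rho/K<0\quad\text{where }m=0,\qquad (m-h)'=\ell'-h'>0\quad\text{where }m=h.
$$
Hence, for each integer $j$, the solution $m_j$ with $m_j(j)=0$ exists on $(-\infty,j]$ and satisfies $0<m_j<h$ on $(-\infty,j)$. Solutions do not cross, so $m_j$ increases with $j$. By dominated convergence in the integral form of \eqref{eq:ode}, the limit $m_*$ is a solution on $\RR$ with $0<m_*\leq h$. It cannot touch $h$, because $(m_*-h)'$ would vanish at such a point.

Suppose two distinct solutions on a half-line $(y_0,\infty)$ lie between $0$ and $h$. They are strictly ordered, with difference $\Delta>0$. On $[0,1]$, we have $\phi'\leq-(K-1)/K^2\leq-1/(2K)$. This gives $\Delta'\geq\Delta/(2h)$. As $h$ is nonincreasing, $\Delta$ grows at least exponentially, which contradicts $\Delta\leq h$.
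\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
(a) Since $p=P'$ is strictly increasing, the open set $O:=\{n>0:p'(n)>0\}$ is dense in $(0,\infty)$. Let $\xi$ be continuously differentiable with compact support in $O$. For small $|t|$, the function $p+t\xi$ is the marginal price of an admissible schedule and has the same range as $p$. So \eqref{eq:payoff} applies. Differentiating it at $t=0$ and using \eqref{eq:D} shows that $D(n,p(n))=0$ on $O$. With $y(n):=p(n)+Kn$, this reads
\begin{equation}\label{eq:foc}
p(n)-\rho n-g(y(n))=\frac{p'(n)}{p'(n)+K-1}\,h(y(n)).
\end{equation}
By continuity, \eqref{eq:foc} holds for all $n>0$.

We have $y'\geq K$, so $y(\cdot)$ has a continuously differentiable inverse $\nu$ that maps $(p(0+),\infty)$ onto $(0,\infty)$. Set $m:=\ell-(K+\rho)\nu$. The left-hand side of \eqref{eq:foc} equals $m(y(n))$. Therefore
$$
\frac mh=\frac{p'(\nu)}{p'(\nu)+K-1}\in[0,1),\qquad \nu'=\frac1{p'(\nu)+K}=\phi(m/h).
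$$
Hence $m$ solves \eqref{eq:ode}, and Lemma~\ref{lem:ode} gives $m=m_*$ and $\nu=N$ on $(p(0+),\infty)$. This is the formula for $P'$. It also gives $\ell\geq(K+\rho)\nu\to\infty$.

(b) By part (a), $\{N>0\}=(p(0+),\infty)$. Since $u_*>0$, we also have $O=(0,\infty)$, and $v(p(n))=u_*(y(n))$ for $n>0$. Suppose the inequality fails at $y(n_0)$. By \eqref{eq:Dn} and continuity, there is an open interval $I\subset(0,\infty)$ containing $n_0$ such that $\partial_nD<0$ on $I\times p(I)$. We know that $D(x(z),z)=0$. On $I\times p(I)$, the function $D(n,z)$ therefore has the sign of $x(z)-n$, which is the sign of $z-p(n)$. By \eqref{eq:D}, $p(n)$ is the strict \emph{minimizer} of $\pi(n,\cdot)$ over $p(I)$ for every $n\in I$.

Take $\xi\not\equiv0$ as in (a) with support in $I$, and $t\neq0$ small. Then $p+t\xi$ maps $I$ onto $p(I)$. By \eqref{eq:payoff}, this deviation is strictly profitable, a contradiction.
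\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
The increasing function $N$ is negative where $\ell\leq0$. It tends to infinity by Assumption~\ref{ass:tail}, since $m_*<h$ and $h$ is nonincreasing. So it has a unique zero $y_+$, and $\ell(y_+)>0$. Define $p(n):=N^{-1}(n)-Kn$ for $n>0$. By \eqref{eq:uN}, $p$ is continuously differentiable with $p'>0$ and $p(0+)=y_+$. At $y=N^{-1}(n)=p(n)+Kn$, we have
\begin{equation}\label{eq:cand}
p(n)-\rho n-g(y)=m_*(y)>0,\qquad \frac{p'(n)}{p'(n)+K-1}=u_*(y).
\end{equation}
As $\rho>0$ and $g$ is increasing, $p(n)\to\infty$ as $n\to\infty$.

The same construction in the mirror image defines $p$ on $(-\infty,0)$. It satisfies $p(-\infty)=-\infty$, $\ell(p(0-))<0$ and
\begin{equation}\label{eq:bid}
p(n)-\rho n-g(p(n)+Kn)<0,\qquad n<0.
\end{equation}
Since $\ell$ is increasing, $p(0-)<p(0+)$. Thus $P(n):=\int_0^np$ is admissible, and the inverse $x$ of $p$ is defined on all of $\RR$. In particular, \eqref{eq:payoff} holds for every admissible $P_1$.

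It remains to show that $p(n)$ maximizes $\pi(n,\cdot)$ for each $n\neq0$. By passing to the mirror image, we may assume $n>0$. The function $\pi(n,\cdot)$ is continuous, and \eqref{eq:D} holds for $z\neq p(0\pm)$. It therefore suffices to show that $D(n,z)$ has the sign of $p(n)-z$ for these $z$.

\textbf{Case 1.} Let $z>p(0+)$. By \eqref{eq:cand}, $v(z)\in u_*(\RR)$ and $D(x(z),z)=0$. Let $\tilde n>0$ be any zero of $D(\cdot,z)$, and set $\theta:=\theta(\tilde n,z)>z$. Then
$$
v(z)h(\theta)=z-\rho\tilde n-g(\theta)<\theta-g(\theta)=\ell(\theta).
$$
So \eqref{eq:sc} and \eqref{eq:Dn} give $\partial_nD(\tilde n,z)>0$. A function on an interval that has a positive derivative at each of its zeros has at most one zero, and passes from negative to positive values there. Hence $D(n,z)$ has the sign of $n-x(z)$, which is the sign of $p(n)-z$.

\textbf{Case 2.} Let $p(0-)<z<p(0+)$. Then $x(z)=0$ and $v(z)=1$, so that
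$$
D(n,z)=(1+\rho)n-\chi(z+n)>(1+\rho)n-\chi(p(0+)+n).
$$
Because $v\leq1$, the right-hand side is at least $\limsup_{z'\downarrow p(0+)}D(n,z')$. This is nonnegative by Case~1.

\textbf{Case 3.} Let $z<p(0-)$. Then $x(z)<0<n$. Monotonicity of $g$ and \eqref{eq:bid} give
$$
z-\rho n-g(\theta(n,z))<z-\rho x(z)-g(z+Kx(z))<0.
$$
Hence $D(n,z)>0$ in this case too.
\end{proof}

\subsection{Proofs of the Existence Results}

Define
\begin{equation}\label{eq:Gamma}
\Gamma:=\ell\,\frac{f'}{f}-g'.
\end{equation}
Let $y\in\RR$ and $u\in(0,1)$ satisfy $uh(y)<\ell(y)$. By \eqref{eq:basic}, the left-hand side of \eqref{eq:sc} is
$$
Q:=-uh'(y)-g'(y)=u+uh(y)\frac{f'(y)}{f(y)}-g'(y).
$$
Bounding $uh(y)$ by $\ell(y)$, or $h f'/f$ by $\ol F/F$, we obtain
\begin{equation}\label{eq:Q}
Q<u\quad\text{if }f'(y)\leq0,\qquad Q<\min\Big\{u+\Gamma(y),\,\frac1{F(y)}\Big\}\quad\text{if }f'(y)>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
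Uniqueness follows from Lemma~\ref{lem:nec}(a). The hypotheses are the same for the mirror image, so by Lemma~\ref{lem:suff} it is enough to show that $Q<\rho$. Let $\kappa$ be $\log(1/q)$, $1$ and $0$ in cases (a), (b) and (c), respectively. Write $R=R(\kappa)$, so that $1\leq R\leq\rho$ and $R=\kappa+1/R\leq1+\kappa$.

If $f'(y)\leq0$ or $F(y)\geq1/R$, then \eqref{eq:Q} gives $Q<R$. Otherwise, $f'(y)>0$ and
$$
\min\Big\{\ol F(y),\frac{\kappa}{1+\kappa}\Big\}\geq1-\frac1R.
$$
Proposition~\ref{prop:key} then yields $\Gamma(y)\leq\kappa-1+1/R=R-1$. By \eqref{eq:Q}, again $Q<R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Assumption~\ref{ass:tail} holds because $\rho^2/(2-\rho)<1$. At a point where a solution of \eqref{eq:ode} satisfies $m=\rho h$, we have
$$
(m-\rho h)'\geq1-g'-\frac{(K+\rho)(1-\rho)}{K-\rho}\geq1-g'-\frac{(2+\rho)(1-\rho)}{2-\rho}=\frac{\rho^2}{2-\rho}-g'>0.
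$$
The solutions $m_j$ in the proof of Lemma~\ref{lem:ode} therefore stay below $\rho h$, and $u_*\leq\rho$. By Proposition~\ref{prop:key}(c), $\Gamma\leq0$ wherever $f'>0$. So \eqref{eq:Q} gives $Q<u\leq\rho$ for $u\in u_*(\RR)$. The same holds in the mirror image, and Lemmas~\ref{lem:nec}(a) and~\ref{lem:suff} complete the proof.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Set $w:=h-m_*=(K+\rho)N-\chi$, so that $0<w<h$. Since $w>0$ and $\chi$ is increasing, $N>0$ on $[y_0,\infty)$.

Fix $y\in[y_0,y_1]$. For $t\in[y,y_2]$, monotonicity of $N$ gives $w(t)\geq w(y)-\Omega$. As $K\phi(u)\geq1-u$ on $[0,1]$ and $h$ is nonincreasing,
$$
(K+\rho)N'(t)\geq\frac{w(t)}{h(t)}\geq\frac{w(t)}{h(y)}\geq\frac{w(y)-\Omega}{h(y)}.
$$
Integrating over $[y,y_2]$ gives
$$
(y_2-y)\frac{w(y)-\Omega}{h(y)}\leq w(y_2)-w(y)+\chi(y_2)-\chi(y)\leq h(y_2)+\Omega.
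$$
Hence $1-u_*(y)=w(y)/h(y)\leq\delta$. If a symmetric equilibrium exists, then Lemma~\ref{lem:nec}(b) and $h'\leq0$ show that $-(1-\delta)h'-g'\leq\rho$ on $[y_0,y_1]$. Averaging over this interval yields \eqref{eq:test}.
\end{proof}

The next lemma turns the two examples into primitives that satisfy all our assumptions.

\begin{lemma}\label{lem:smooth}
Let $(S,L)$ be as in Example~\ref{ex:exp} or~\ref{ex:unif}. For small $\sigma>0$, there are independent $S_\sigma,L_\sigma$ with smooth positive log-concave densities and the following properties:
\begin{enumerate}
\item[(a)] The second derivative of the log-density of $L_\sigma$ is at least $-\sigma^{-2}$, and the conditional mean $g_\sigma$ satisfies $g_\sigma'\leq1/(1+\sigma^3)$.
\item[(b)] At every $y$ with $f(y)>0$, the values of $g(y)$, $h(y)$ and $E[S\,|\,Y>y]$ for $(S_\sigma,L_\sigma)$ converge to those for $(S,L)$ as $\sigma\downarrow0$.
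\item[(c)] In Example~\ref{ex:unif}, $L_\sigma$ is symmetric about zero. In Example~\ref{ex:exp}, one can arrange either $E[L_\sigma]=E[L]$ or $\PP[L_\sigma<0]=\PP[L<0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be an independent standard normal variable. Let $L_\sigma$ have the law of $L+\sigma G+b_\sigma$, and let the density of $S_\sigma$ be proportional to $e^{-\sigma x^2/2}$ times the density of $S+\sigma G$. To preserve symmetry or the mean, take $b_\sigma=0$. To preserve $\PP[L<0]$, take the unique $b_\sigma$ that does so. Then $b_\sigma\to0$, because the distribution function of $L$ is continuous and strictly increasing near zero. This gives (c). Both densities are smooth and positive, and they are log-concave because convolutions and products preserve this property.

The density of $L+\sigma G$ at $x$ is a constant times $e^{-x^2/(2\sigma^2)}E[e^{xL/\sigma^2-L^2/(2\sigma^2)}]$, and the last factor is log-convex in $x$. This is the first claim in (a). The second derivative of the log-density of $S_\sigma$ is at most $-\sigma$, so the second claim follows from Lemma~\ref{lem:cov}(b).

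The densities of $S$ and $L$ are bounded by $Ce^{-|x|/C}$ for some $C$. Convolution with the law of $\sigma G$ multiplies this bound by at most $E[e^{\sigma|G|/C}]$. So the densities of $S_\sigma$ and $L_\sigma$ satisfy a bound of the same form, uniformly in small $\sigma$, and they converge almost everywhere to those of $S$ and $L$. By dominated convergence, $f(y)$, $f(y)g(y)$, $\ol F(y)$ and $E[S\mathbf 1_{\{Y>y\}}]$ converge. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonex}]
In cases (a) and (b), start from Example~\ref{ex:exp} with $\kappa=\log(1/q)$ and $\kappa=1$, respectively. Choose $a>0$ with $\bar\rho<1+a<R(\kappa)$, and set $y_1:=\kappa$. In case (c), start from Example~\ref{ex:unif} with $a$ sufficiently small, and set $y_1:=1$. In each case, $\chi$ is continuous at $y_1$ and equals a positive constant on $[y_1,\infty)$, $h=a$ on this half-line, and
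$$
-h'(y_1-)-g'(y_1-)>\bar\rho.
$$
Evaluate the quantities in Lemma~\ref{lem:test} at $y_0:=y_1-t$ and $y_2:=y_1+1/t$. As $t\downarrow0$, we have $\Omega\to0$, $\delta\to0$ and $\Lambda\to-h'(y_1-)-g'(y_1-)$. So we can fix $t>0$ such that $f(y_0)>0$, $\chi(y_0)>0$ and $\Lambda>\bar\rho$.

The last two inequalities are strict and depend continuously on the values of $g$ and $h$ at $y_0,y_1,y_2$. By Lemma~\ref{lem:smooth}, they remain true for $(S_\sigma,L_\sigma)$ if $\sigma$ is small, and these variables have all the other required properties. None of the choices depended on $K$ or $\rho$. Lemma~\ref{lem:test} therefore rules out a symmetric equilibrium for all $K\geq2$ and $\rho\in[0,\bar\rho]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
We first compare the candidate's prices with the upper-tail expectations of \citet{glosten.94}. Suppose Assumption~\ref{ass:lc} holds. For $u\in[0,1]$,
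$$(K+\rho)\phi(u)+u=1+(\rho+u)\phi(u)\leq1+(1+\rho)/K.$$
Together with \eqref{eq:ode}, this gives $(m_*\ol F)'\geq-\big(g'+(1+\rho)/K\big)\ol F$. Integrate over $[y,\infty)$, using that $m_*\ol F$ vanishes at infinity and that $\int_y^\infty\ol F=\int_y^\infty hf\leq h(y)\ol F(y)$. We obtain $m_*(y)\leq E[S\,|\,Y>y]-g(y)+(1+\rho)h(y)/K$, that is,
\begin{equation}\label{eq:largeK}
(K+\rho)N(y)\geq y-E[S\,|\,Y>y]-\frac{1+\rho}{K}h(y).
\end{equation}

Now take Example~\ref{ex:exp} with $\kappa=\log(1/q)$ for the first claim and $\kappa=1$ for the second, so that $\rho<e^\kappa$. Choose $0<y_0<y_1<\kappa$ with $e^{\kappa-y_1}>\rho$, and then $a<y_0\PP[L>y_0]$. On $[y_0,y_1]$, we have $g'=0$ and $-h'>\rho$. Hence
$$
(h+g)(y_0)-(h+g)(y_1)>\rho(y_1-y_0),\qquad E[S\,|\,Y>y_0]\leq\frac{a}{\PP[L>y_0]}<y_0.
$$
By Lemma~\ref{lem:smooth}, the first inequality and $E[S\,|\,Y>y_0]<y_0$ persist for $(S_\sigma,L_\sigma)$ with small $\sigma$. For these primitives, the mean value theorem gives a point of $(y_0,y_1)$ at which $-h'-g'>\rho$. By \eqref{eq:largeK}, $N(y_0)>0$ for all large $K$. So this point lies in $\{N\geq0\}$, and \eqref{eq:hms} fails.
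\end{proof}

\section{Log-Concave Distributions}\label{app:lc}

Throughout this appendix, $S$ and $L$ are independent with positive log-concave densities $f_S$ and $f_L$. We write $F_L$ for the distribution function of $L$ and $\psi$ for the right derivative of $\log f_L$, which is nonincreasing. The subscript $y$ indicates conditioning on $Y=y$, under which $L$ has the density $f_L(x)f_S(y-x)/f(y)$. We use that the distribution and survival functions of a log-concave density are log-concave; see \citet{saumard.wellner.14}.

We begin with a representation of the function $\Gamma$ from \eqref{eq:Gamma}. The covariance formula is implicit in the proof of Proposition~D.3 of \citet{hms.23}.

\begin{lemma}\label{lem:cov}
\begin{enumerate}
\item[(a)] For all $y\in\RR$,
$$
\frac{f'(y)}{f(y)}=E_y[\psi(L)],\qquad \Gamma(y)=E_y[L\psi(L)],\qquad g'(y)=-\Cov_y[L,\psi(L)].
$$
\item[(b)] If the densities are smooth, with $(\log f_L)''\geq-A$ and $(\log f_S)''\leq-B$ for constants $A,B>0$, then $g'\leq A/(A+B)$.
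\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Proposition~D.2 of \citet{hms.23},
$$
f'(y)=\int_\RR f_L'(x)f_S(y-x)\dd x,\qquad (fg)'(y)=\int_\RR f_L'(x)(y-x)f_S(y-x)\dd x.
$$
Both integrals converge absolutely, as $f_L'$ is integrable and the other factors are bounded. The first identity follows at once. The second integral equals $yf'(y)-f(y)E_y[L\psi(L)]$, which gives the other two.

(b) With a conditionally independent copy $\tilde L$ of $L$, part (a) gives
$$g'(y)=-\tfrac12E_y\big[(L-\tilde L)(\psi(L)-\psi(\tilde L))\big]\leq A\,\Var_y[L].$$
Exchanging the roles of $S$ and $L$ gives $1-g'(y)\geq B\,\Var_y[S]=B\,\Var_y[L]$. Hence $Bg'\leq A(1-g')$.
\end{proof}

The next comparison with the exponential distribution is classical in reliability theory \citep{barlow.proschan.75}. We include its short proof.

\begin{lemma}\label{lem:laplace}
Let $U\geq0$ have a log-concave density and mean $d$. Then $E[e^{-kU}]\leq1/(1+kd)$ for all $k>0$.
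\end{lemma}

\begin{proof}
The function $t\mapsto\log\PP[U>t]+t/d$ is concave on $[0,\infty)$ and vanishes at zero. So $\PP[U>t]-e^{-t/d}$ is first nonnegative and then nonpositive. Its integral is zero, and hence its integral against the decreasing function $e^{-kt}$ is nonnegative. The claim follows from $E[e^{-kU}]=1-k\int_0^\infty e^{-kt}\PP[U>t]\dd t$.
\end{proof}

We can now prove the inequality behind Theorem~\ref{thm:ex}. In Example~\ref{ex:exp} with $a\leq\kappa$, both of its sides tend to $\kappa-a/(1+a)$ as $y\uparrow\kappa$.

\begin{proposition}\label{prop:key}
Suppose one of the following holds:
\begin{enumerate}
\item[(a)] $\PP[L\leq0]\geq e^{-\kappa}$;
\item[(b)] $E[L]=0$ and $\kappa=1$;
\item[(c)] $f_L$ attains its maximum at zero and $\kappa=0$.
\end{enumerate}
Then, for every $y$ with $f'(y)>0$,
\begin{equation}\label{eq:key}
\Gamma(y)=E_y[L\psi(L)]\leq\kappa-\min\Big\{\ol F(y),\frac{\kappa}{1+\kappa}\Big\}.
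\end{equation}
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:key} is nonnegative, and nondecreasing in $\kappa\geq0$. We treat the cases in reverse order.

(c) For any maximizer $b$ of $f_L$, we have $(x-b)\psi(x)\leq0$ for all $x$. By Lemma~\ref{lem:cov}(a), $\Gamma(y)\leq bf'(y)/f(y)$. This proves (c). It also proves (a) if $f_L$ has a maximizer $b\leq0$.

(b) We have $E[\ell(Y)]=0$ and $0<\ell'<1$, and $F/f$ is nondecreasing. Therefore
$$
\ell(y)=E[\ell(y)-\ell(Y)]\leq E[(y-Y)^+]=\int_{-\infty}^y\frac{F(t)}{f(t)}f(t)\dd t\leq\frac{F(y)^2}{f(y)}.
$$
Since $0<f'(y)/f(y)\leq f(y)/F(y)$ and $g'>0$, it follows that $\Gamma(y)\leq F(y)=1-\ol F(y)$.

(a) We may assume that $F_L(0)=e^{-\kappa}$ and that $f_L$ has a maximizer $b>0$. Define the nonincreasing function
$$
T(x):=\kappa-\int_0^{\min\{x,b\}}\psi(t)\dd t.
$$
It is bounded below, and $T(L)$ is integrable because $f_L\log f_L$ is. As $\psi$ is nonincreasing, $x\psi(x)\leq\int_0^x\psi=\kappa-T(x)$ for $x\leq b$. For $x>b$, we have $x\psi(x)\leq0$. Hence
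$$\Gamma(y)\leq\PP_y[L\leq b]\,\big(\kappa-E_y[T(L)\,|\,L\leq b]\big),$$
and it suffices to show that
\begin{equation}\label{eq:goal}
E_y[T(L)\,|\,L\leq b]\geq\min\Big\{\ol F(y),\frac{\kappa}{1+\kappa}\Big\}.
\end{equation}
For $s\in[-\infty,b)$, let $Z_s$ be independent of $L$, with the law of $y-S$ conditioned to lie in $(s,b]$. Its density $f_Z$ is log-concave. Denote its distribution function by $F_Z$.

\textbf{Step 1: Comparison with a maximum.} The variable $X:=\max\{L,Z_s\}$ has the density $f_LF_Z+F_Lf_Z$ on $(s,\infty)$. Given $Y=y$ and $s<L\leq b$, the density of $L$ is proportional to $f_Lf_Z$. The ratio
$$
\lambda:=\frac{f_Lf_Z}{f_LF_Z+F_Lf_Z}
$$
equals $1/(F_Z/f_Z+F_L/f_L)$ on $(s,b]$ and vanishes on $(b,\infty)$. It is nonincreasing because $F_Z$ and $F_L$ are log-concave. Since $T$ is nonincreasing too, we obtain
\begin{equation}\label{eq:step1}
E_y[T(L)\,|\,L\leq b]\geq E_y[T(L)\,|\,s<L\leq b]=\frac{E[T(X)\lambda(X)]}{E[\lambda(X)]}\geq E[T(X)],
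\end{equation}
where the last step is Chebyshev's covariance inequality.

\textbf{Step 2: A lower bound for the maximum.} The function
$$
\eta(x):=f_L(x)-\psi(x)F_L(x)=\int_{-\infty}^x\big(\psi(t)-\psi(x)\big)f_L(t)\dd t
$$
is nonnegative and nondecreasing. Since $\psi=(f_L-\eta)/F_L$ and $\log F_L(0)=-\kappa$,
$$
T(b)=-\log F_L(b)+\int_0^b\frac{\eta}{F_L}.
$$
For fixed $z\leq b$, we have $T(\max\{L,z\})=T(b)+\int_z^b\psi(t)\mathbf 1_{\{L\leq t\}}\dd t$. Taking expectations and inserting $\psi F_L=f_L-\eta$ gives
\begin{align*}
E[T(\max\{L,z\})]&=F_L(b)-\log F_L(b)-F_L(z)+\int_0^b\eta\Big(\frac1{F_L}-1\Big)+\int_0^z\eta\\
&\geq1-F_L(z)+\eta(0)(d-b+z),\qquad\text{where } d:=\int_0^b\frac1{F_L}>0.
\end{align*}
Here we used $r-\log r\geq1$, the bound $\eta\geq\eta(0)$ on $[0,b]$, and $\int_0^z\eta\geq\eta(0)z$, which holds for both signs of $z$. Combining this with \eqref{eq:step1}, we find for every $s\in[-\infty,b)$ that
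\begin{equation}\label{eq:step2}
E_y[T(L)\,|\,L\leq b]\geq1-E[F_L(Z_s)]+\eta(0)\big(d-E[b-Z_s]\big).
\end{equation}

\textbf{Step 3: Choice of $s$.} If $E[b-Z_{-\infty}]\leq d$, take $s=-\infty$. The last term in \eqref{eq:step2} is then nonnegative. Since $F_L$ is increasing, $E[F_L(Z_{-\infty})]\leq E[F_L(y-S)]=F(y)$. So the left-hand side of \eqref{eq:goal} is at least $\ol F(y)$.

Otherwise, there is an $s$ with $E[b-Z_s]=d$, because this expectation is continuous in $s$ and tends to zero as $s\uparrow b$. For this $s$, the last term in \eqref{eq:step2} vanishes. Set $k:=f_L(b)/F_L(b)$. Log-concavity gives $F_L(z)\leq F_L(b)e^{-k(b-z)}$, so Lemma~\ref{lem:laplace} with $U=b-Z_s$ yields
$$E[F_L(Z_s)]\leq\frac{F_L(b)}{1+kd}.$$
As $b$ maximizes $f_L$, we also have $kd\geq f_L(b)d\geq\int_0^bf_L/F_L=\kappa+\log F_L(b)$. Consequently,
$$
\frac{1+kd}{F_L(b)}\geq\frac1{F_L(b)}+kd\geq\frac1{F_L(b)}+\log F_L(b)+\kappa\geq1+\kappa.
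$$
Thus $E[F_L(Z_s)]\leq1/(1+\kappa)$, and the left-hand side of \eqref{eq:goal} is at least $\kappa/(1+\kappa)$. This establishes \eqref{eq:goal} in both cases.
\end{proof}

\end{document}
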